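\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\sK}{\mathcal{K}}
\newcommand{\sJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lr}{\mathrm{lr}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Worst-Case Limits of Principal-Angle Bounds for Saddle-Point Systems with Singular Leading Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well, in the worst case, the smallest positive eigenvalue of a saddle-point matrix can be bounded from the spectra of its blocks and all principal angles between their spectral subspaces. Suppose that the leading block is singular, positive semidefinite and of norm at most one, that there are $m\ge3$ constraints, and that the eigenvalue is at least $\lambda\le 1/16$. The best lower bound that can be guaranteed has order $\lambda^{2-1/(m-1)}$ if the leading block has the lowest possible rank, and order $\lambda^2$ if its rank is unrestricted. Taken over all $m$, the two guarantees are asymptotic to $2\lambda^2$ and $\lambda^2/2$ as $\lambda\to0$. We give explicit bounds that achieve these values, and match them by pairs of matrices whose blocks have identical spectra and angles.
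\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\lambda_+(\sK)$ be the smallest positive eigenvalue of a nonsingular saddle-point matrix
\begin{equation}
\label{eq:K}
\sK=\begin{bmatrix}A&B^T\\ B&0\end{bmatrix},\qquad A\in\R^{n\times n},\quad B\in\R^{m\times n},\quad m<n.
\end{equation}
Our standing assumptions are that $A$ is symmetric, positive semidefinite and singular, and that $\sK$ has been scaled so that $\|A\|\le1$. Nonsingularity forces $\rank(B)=m$ and $\rank(A)\ge n-m$. Following \cite{bg23}, we call $A$ \emph{lowest-rank} if $\rank(A)=n-m$.

The classical lower bound on $\lambda_+(\sK)$, due to Rusten and Winther \cite{rw92}, is zero in this setting. Ruiz, Sartenaer and Tannier \cite{rst18} refined it by means of principal angles when $A$ is positive definite, and Bradley and Greif \cite{bg23} did so when $A$ is singular. The bounds in \cite{bg23} use a single angle. They can be loose or even zero, and the authors leave open whether a better choice of eigenvectors of $A$ would improve them. We ask how much can be gained by any refinement of this kind.

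\paragraph{Contribution of this paper}
We allow a bound to be an arbitrary function of the eigenvalues of $A$, the singular values of $B$, and all principal angles between sums of eigenspaces of $A$ and sums of eigenspaces of $B^TB$. We call these the \emph{complete data}. The \emph{threshold data} retain only the subspaces obtained by cutting each spectrum at a point. The \emph{guarantee} of a bound is its infimum over the matrices with $\lambda_+(\sK)\ge\lambda$. The table gives the guarantees as $\lambda\to0$. The symbol $\asymp$ hides absolute constants, and $\sim$ means that the ratio tends to one.

\begin{center}
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc|cc}
&\multicolumn{2}{c|}{$\rank(A)=n-m$}&\multicolumn{2}{c}{$\rank(A)\ge n-m$}\\
&fixed $m\ge3$&all $m$&fixed $m\ge3$&all $m$\\ \hline
bounds of \cite{bg23}&$\sim\lambda^2/2$&$\sim\lambda^2/2$&$0$&$0$\\
optimal, threshold data&$\asymp\lambda^{2-1/m}$&$\sim\lambda^2$&$\asymp\lambda^2$&$\sim\lambda^2/2$\\
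optimal, complete data&$\asymp\lambda^{2-1/(m-1)}$&$\sim2\lambda^2$&$\asymp\lambda^2$&$\sim\lambda^2/2$
\end{tabular}
\end{center}

Thus the guarantee of the lowest-rank bound of \cite{bg23} can be improved by a power of $\lambda$ for each fixed $m$, but uniformly in $m$ only by an asymptotic factor of four. The gain in the exponent disappears as soon as $\rank(A)=n-m+1$. For $m\le2$, in contrast, the complete data determine every eigenvalue of $\sK$.

The closest negative result that we know of is due to Bargetz et al.\ \cite{bkrs20}. They use direct sums to show that principal angles do not decide the convergence of alternating oblique projections. Our examples are also direct sums. We choose the summands by means of \emph{switching components} from discrete tomography, which are pairs of point sets with equal projections in prescribed directions \cite{g18}.

\paragraph{Notation}
Norms are Euclidean or spectral, and $\preceq$ is the semidefinite order. For a symmetric matrix $M$ and $J\subseteq\R$, the \emph{spectral subspace} $E_M(J)$ is the sum of the eigenspaces of $M$ whose eigenvalues lie in $J$. The orthogonal projector onto $E_A(J)$ is $P(J)$. We write $\mu_{\min}^+$ for the smallest positive eigenvalue of $A$, $\sigma_{\min}$ for the smallest singular value of $B$, and $\theta_{\min}$ for the smallest principal angle between $\range(A)$ and $\range(B^T)$. The columns of $V$ and $Z$ are orthonormal bases of $\range(B^T)$ and $\ker(B)$, and $\alpha(\sK)$ is the smallest eigenvalue of $Z^TAZ$. Throughout,
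$$0<\lambda\le 1/16,\qquad \ell=\lambda+\lambda^2 .$$

\paragraph{Outline}
Section \ref{sec:model} defines the optimal guarantee and settles the cases in which the data determine the spectrum. Section \ref{sec:bounds} contains the new bounds. Section \ref{sec:examples} shows that their guarantees are optimal, and Section \ref{sec:conclusions} concludes.

\section{Lower positive eigenvalue bounds using spectra and angles}
\label{sec:model}

We start from two known results. The first is the lowest-rank bound of Bradley and Greif \cite{bg23}.

\begin{lemma}
\label{lem:bg}
If $\rank(A)=n-m$, then
$$\lambda_+(\sK)\ge\min\left\{\mu_{\min}^+(1-\cos\theta_{\min}),\ \sigma_{\min}\sqrt{1-\cos\theta_{\min}}\right\}.$$
\end{lemma}

For larger rank they apply this formula after discarding all but the $n-m$ largest eigenvalues of $A$. They also give examples with $m=2$ in which the resulting bound is zero while $\lambda_+(\sK)$ is any number in $(0,1)$.

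The second result is due to Krendl, Simoncini and Zulehner \cite[Theorem 2]{ksz13}. It uses $\alpha(\sK)$ in place of angles.

\begin{lemma}
\label{lem:ksz}
We have $\alpha(\sK)\le\lambda_+(\sK)+\|A\|\,\lambda_+(\sK)^2/\sigma_{\min}^2$. In particular, if $BB^T=I$ and $\alpha(\sK)\ge\ell$, then $\lambda_+(\sK)\ge\lambda$.
\end{lemma}

We also need a standard inertia argument.

\begin{lemma}
\label{lem:inertia}
For $t>0$ the following are equivalent: (a) $\lambda_+(\sK)\ge t$; (b) $\sK-tI$ has exactly $m$ negative eigenvalues; (c) $A+t^{-1}B^TB\succeq tI$. In particular, $\lambda_+(\sK)\le\alpha(\sK)$.
\end{lemma}

\begin{proof}
The quadratic form of $\sK$ is nonnegative on a subspace of dimension $n$ and zero on one of dimension $m$. Being nonsingular, $\sK$ therefore has exactly $m$ negative eigenvalues, so (a) and (b) are equivalent. Next, $\sK-tI$ is congruent to $(A+t^{-1}B^TB-tI)\oplus(-tI_m)$, so (b) and (c) are equivalent. Restricting (c) to $\ker(B)$ gives the last claim.
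\end{proof}

We now make the question precise. The \emph{complete data} of $\sK$ consist of the eigenvalues of $A$ and $B^TB$, with multiplicities, and of the principal angles between $E_A(J)$ and $E_{B^TB}(J')$ for every pair $J,J'\subseteq\R$. In the \emph{threshold data}, $J$ and $J'$ are restricted to half-lines. To treat both kinds together, we put
$$r=\begin{cases}m&\text{for threshold data},\\ m-1&\text{for complete data}.\end{cases}$$

Fix one kind of data, and call $\sK$ and $\sK'$ \emph{twins} if their data agree. An \emph{angle bound} is a function of the data that never exceeds $\lambda_+$. The largest angle bound assigns to $\sK$ the infimum of $\lambda_+(\sK')$ over its twins. Hence the best guarantee that an angle bound can have for $m$ constraints, with $n$ unrestricted, is
$$\Phi_m(\lambda)=\inf\left\{\lambda_+(\sK'):\ \sK,\sK'\text{ are twins with $m$ constraints},\ \lambda_+(\sK)\ge\lambda\right\}.$$
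We write $\Phi_m^{\lr}(\lambda)$ for the same infimum over matrices with lowest-rank leading blocks. The best guarantees over all $m$ are $\Phi=\inf_m\Phi_m$ and $\Phi^{\lr}=\inf_m\Phi_m^{\lr}$.

All of our twins will be verified by the following test.

\begin{lemma}
\label{lem:twins}
Let $\sK$ and $\sK'$ have the same leading block, and let $BB^T=B'B'^T=I_m$. They are twins for the complete data if, for every $J$, the matrices $BP(J)B^T$ and $B'P(J)B'^T$ have the same eigenvalues. They are twins for the threshold data if this holds for every half-line $J$. The matrices $Z^TP(J)Z$ and $Z'^TP(J)Z'$ may be used instead, and only one of $J$ and its complement needs to be checked.
\end{lemma}

\begin{proof}
The only nontrivial spectral subspaces of $B^TB$ are $\range(B^T)$ and $\ker(B)$. Their angles with $E_A(J)$ are determined by the spectra of the compressions of $B^TB$ and $ZZ^T$ to $E_A(J)$. These compressions sum to the identity, and their nonzero eigenvalues are those of $BP(J)B^T$ and $Z^TP(J)Z$, respectively. The last claim follows from $P(J)+P(\R\setminus J)=I$.
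\end{proof}

A small example shows what the angles can miss. Put $\epsilon=2\lambda$, $c=\sqrt{1-\epsilon}$ and $s=\sqrt\epsilon$, and let $B$ and $B'$ have orthonormal rows, with
\begin{equation}
\label{eq:small}
A=\diag(0,\epsilon,2\epsilon,1),\qquad
Z=\begin{bmatrix}c&0\\0&c\\0&s\\s&0\end{bmatrix},\qquad
Z'=\begin{bmatrix}c&0\\0&c\\s&0\\0&s\end{bmatrix}.
\end{equation}
As $t$ runs through $0,\epsilon,2\epsilon,1$, the eigenvalues of $Z^TP([0,t])Z$ are $(c^2,0)$, $(c^2,c^2)$, $(c^2,1)$ and $(1,1)$. The same is true for $Z'$, so we have twins for the threshold data. However, $\alpha(\sK)=\epsilon$ and $\alpha(\sK')=2\epsilon^2$. Lemmas \ref{lem:ksz} and \ref{lem:inertia} give $\lambda_+(\sK)\ge\lambda$ and $\lambda_+(\sK')\le8\lambda^2$.

In this example $r=2$. For smaller $r$ no information is lost.

\begin{theorem}
\label{thm:small}
If $r\le1$, then twins have the same eigenvalues.
\end{theorem}

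\begin{proof}
Choose $V$ so that $B=Q\Sigma V^T$ is a reduced singular value decomposition. For each distinct eigenvalue $\mu$ of $A$, let $Y_\mu=V^TP(\{\mu\})V$. For $t$ outside the spectrum of $A$,
$$\det(\sK-tI)=\det(A-tI)\,\det(-\Sigma^2)\,\det\Big(t\Sigma^{-2}+\sum_\mu\frac{Y_\mu}{\mu-t}\Big).$$
If $m=1$, the scalars $Y_\mu$ are the jumps of $t\mapsto V^TP((-\infty,t])V$, which the threshold data determine.

It remains to treat $m=2$ with complete data. The determinant is a quadratic form on $2\times2$ matrices. By polarization, it suffices to know $\det Y_\mu$, $\det(Y_\mu+Y_{\mu'})$ for $\mu\ne\mu'$, and $\det(\Sigma^{-2}+Y_\mu)$. The angles with $\range(B^T)$ give the eigenvalues of $Y_\mu$ and of $Y_\mu+Y_{\mu'}$. This is enough if the two singular values coincide. Otherwise we also need the diagonal entries of $Y_\mu$. Each column of $V$ then spans a spectral subspace of $B^TB$, so these entries are squared cosines of angles in the data.
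\end{proof}

\section{Angle bounds with optimal guarantees}
\label{sec:bounds}

Both bounds in this section integrate over the point at which the spectrum of $A$ is cut. The first uses products of cosines, and the second uses only smallest angles.

\subsection{Bounds when $\rank(A)=n-m$}

Let the columns of $C\in\R^{n\times m}$ be an orthonormal basis of $\ker(A)$. Since $\sK$ is nonsingular, so are $BC$ and $V^TC$. Define
$$P_t=P((0,t]),\qquad U=V^TCC^TV,\qquad X_t=V^TP_tV.$$
Apart from zeros, the eigenvalues of $U$, $U+X_t$ and $X_t$ are the squared cosines of the angles that $\range(B^T)$ makes with $\ker(A)$, $E_A([0,t])$ and $E_A((0,t])$. The threshold data give the first two spectra, and the complete data give all three. Also $U+X_t\preceq I$, with equality for $t\ge1$, and the smallest eigenvalue of $U$ is $\sin^2\theta_{\min}$.

For threshold data we set
\begin{equation}
\label{eq:wthr}
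w(t)=\min\left\{\frac1{\sin^2\theta_{\min}},\ \frac{\det(U+X_t)}{\det U}\right\}.
\end{equation}
For complete data and $m\ge2$ we set
\begin{equation}
\label{eq:wall}
w(t)=\min\left\{1+\frac{\|X_t\|}{\sin^2\theta_{\min}},\ \frac{\det(U+X_t)-\det X_t}{\det U}\right\}.
\end{equation}
The function $w$ stands in for a quantity that the data do not provide. Let $g_1(t)\ge\dots\ge g_m(t)\ge0$ be the eigenvalues of $U^{-1}X_t$.

\begin{lemma}
\label{lem:w}
We have $1+g_1(t)\le w(t)\le\min\{\sin^{-2}\theta_{\min},\ (r+1)(1+g_1(t))^r\}$.
\end{lemma}

\begin{proof}
Since $X_t\preceq I-U$,
$$1+g_1\le1+\|X_t\|\sin^{-2}\theta_{\min}\le\sin^{-2}\theta_{\min}.$$
The quotient of determinants in \eqref{eq:wthr} is $\prod_i(1+g_i)$, which lies between $1+g_1$ and $(1+g_1)^m$. The quotient in \eqref{eq:wall} is $\prod_i(1+g_i)-\prod_ig_i$. This polynomial has nonnegative coefficients, and for $m\ge2$ it contains the monomials $1$ and $g_1$. It is therefore at least $1+g_1$ and at most $(1+g_1)^m-g_1^m\le m(1+g_1)^{m-1}$.
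\end{proof}

\begin{theorem}
\label{thm:lr}
If $\rank(A)=n-m$ and $r\ge1$, then $\lambda_+(\sK)\ge F(\sK)$, where
$$\frac1{F(\sK)}=\int_{\mu_{\min}^+}^\infty\frac{w(t)}{t^2}\,dt+\frac1{\sigma_{\min}\sin\theta_{\min}}.$$
\end{theorem}

\begin{proof}
Let $\Pi=I-C(BC)^{-1}B=I-C(V^TC)^{-1}V^T$. Then $A\Pi=A$, $B\Pi=0$ and $\Pi C=0$. Using $AA^\dagger=I-CC^T$, one checks by multiplication that
\begin{equation}
\label{eq:inv}
\sK^{-1}=\begin{bmatrix}\Pi A^\dagger\Pi^T&C(BC)^{-1}\\ (BC)^{-T}C^T&0\end{bmatrix};
\end{equation}
this structure of the inverse is known from Estrin and Greif \cite{eg15}. Hence
$$1/\lambda_+(\sK)\le\|\Pi A^\dagger\Pi^T\|+\|(BC)^{-1}\|.$$
Because $BC=(BV)(V^TC)$, the second term is at most $1/(\sigma_{\min}\sin\theta_{\min})$.

For $x\in\range(A)$ we have $\|\Pi x\|^2=\|x\|^2+\|(V^TC)^{-1}V^Tx\|^2$. The matrix $(V^TC)^{-1}X_t(V^TC)^{-T}$ is similar to $U^{-1}X_t$, and so
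\begin{equation}
\label{eq:PiP}
\|\Pi P_t\Pi^T\|=\|\Pi P_t\|^2=1+g_1(t),\qquad t\ge\mu_{\min}^+.
\end{equation}
The spectral theorem gives $A^\dagger=\int_{\mu_{\min}^+}^\infty t^{-2}P_t\,dt$. The triangle inequality, \eqref{eq:PiP} and Lemma \ref{lem:w} now bound $\|\Pi A^\dagger\Pi^T\|$ by the stated integral.
\end{proof}

To evaluate the guarantee of $F$, we use \eqref{eq:inv} in the opposite direction.

\begin{lemma}
\label{lem:converse}
Let $\rank(A)=n-m$ and $\lambda_+(\sK)\ge\lambda$. Then $\mu_{\min}^+$, $\sigma_{\min}$ and $\sin^2\theta_{\min}$ are all at least $\lambda$. Moreover, for $t\ge\mu_{\min}^+$,
$$1+g_1(t)\le t/\lambda,\qquad\|X_t\|\le1-\lambda/t.$$
\end{lemma}

\begin{proof}
We have $\sK^{-1}\preceq\lambda^{-1}I$. The leading block of \eqref{eq:inv} is positive semidefinite, so both $\|\Pi A^\dagger\Pi^T\|$ and $\|(BC)^{-1}\|$ are at most $1/\lambda$. The second fact gives $\sigma_{\min}\ge\lambda$. The first, together with $P_t\preceq tA^\dagger$ and \eqref{eq:PiP}, gives $1+g_1(t)\le t/\lambda$.

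Taking $t=\mu_{\min}^+$ shows that $\mu_{\min}^+\ge\lambda$. Taking $t=1$, where $1+g_1=\sin^{-2}\theta_{\min}$, shows that $\sin^2\theta_{\min}\ge\lambda$. Finally, $X_t\preceq g_1U\preceq g_1(I-X_t)$, so $\|X_t\|\le g_1/(1+g_1)\le1-\lambda/t$.
\end{proof}

\begin{corollary}
\label{cor:lr}
If $r\ge2$, then $\Phi_m^{\lr}(\lambda)\ge\frac15\lambda^{2-1/r}$. Furthermore,
$$\Phi^{\lr}(\lambda)\ge\begin{cases}\lambda^2/(1+\sqrt\lambda)&\text{for threshold data},\\ 2\lambda^2/(1+2\sqrt\lambda+2\lambda)&\text{for complete data}.\end{cases}$$
\end{corollary}

\begin{proof}
By Theorem \ref{thm:small} we may assume $r\ge2$ throughout. Let $\lambda_+(\sK)\ge\lambda$. By Lemmas \ref{lem:w} and \ref{lem:converse}, the second term of $1/F$ is at most $\lambda^{-3/2}$, and
$$w(t)\le\min\{1/\lambda,\ (r+1)(t/\lambda)^r\}.$$
The two expressions agree at $\tau=\lambda\,((r+1)\lambda)^{-1/r}$. Splitting the integral at $\tau$ and using $(r+1)^{1/r}\le2$, we get
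$$\frac1F\le\frac1{\lambda\tau}\Big(\frac1{r-1}+1\Big)+\lambda^{-3/2}\le5\lambda^{-2+1/r}.$$
For threshold data the integral is also at most $\int_\lambda^\infty\lambda^{-1}t^{-2}\,dt=\lambda^{-2}$. For complete data it is at most
$$\int_\lambda^\infty\Big(1+\frac1\lambda-\frac1t\Big)\frac{dt}{t^2}=\frac1\lambda+\frac1{2\lambda^2}.$$
Adding $\lambda^{-3/2}$ gives the remaining two claims.
\end{proof}

\paragraph{Remark.}
Lemma \ref{lem:converse} shows that the bound of Lemma \ref{lem:bg} has guarantee at least $\lambda^2/2$. This is asymptotically exact. Take $A=\diag(0,1,\lambda)$ and $B=[\sqrt\ell\ \ \sqrt{1-\ell}\ \ 0]$. Then $\sK$ is the direct sum of $[\lambda]$ and a saddle-point matrix with $\alpha=\ell$, so $\lambda_+(\sK)=\lambda$ by Lemma \ref{lem:ksz}. The bound of Lemma \ref{lem:bg} is at most $\lambda(1-\sqrt{1-\ell})\sim\lambda^2/2$.

This example, and the zero-bound examples of \cite{bg23}, extend to larger $m$ by \emph{padding}, by which we mean replacing $A$ and $B$ with $A\oplus[0]$ and $B\oplus[1]$. Padding adds the eigenvalues $\pm1$ and changes neither $\rank(A)$ nor $n-m$. This accounts for the first row of the table in Section \ref{sec:intro}.

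\subsection{Bounds when $\rank(A)\ge n-m$}

For general rank, $\sigma_{\min}$ may be much smaller than $\lambda_+(\sK)$, so we cut the spectrum of $B^TB$ as well. For $b>0$ and $t\ge0$, let $\psi_b(t)$ be the smallest principal angle between $N_b=E_{B^TB}([0,b^2])$ and $E_A([0,t])$. Equivalently,
$$\sin^2\psi_b(t)=\min\left\{\|P((t,\infty))z\|^2:\ z\in N_b,\ \|z\|=1\right\}.$$
These angles belong to the threshold data.

\begin{theorem}
\label{thm:gen}
Let $b,T>0$ and $a=\int_0^T\sin^2\psi_b(t)\,dt$. Then
$$\lambda_+(\sK)\ge\frac{a}{1+2Ta/b^2}.$$
\end{theorem}

\begin{proof}
Put $\nu=\lambda_+(\sK)$. Eliminating the second block of an eigenvector gives a unit vector $x$ with
$$x^TAx+\|Bx\|^2/\nu=\nu.$$
Write $x=z+v$ with $z\in N_b$ and $v\perp N_b$. Then $\|v\|\le\|Bx\|/b\le\nu/b$.

The matrix $A_T=\int_0^TP((t,\infty))\,dt$ is obtained from $A$ by replacing each eigenvalue $\mu$ with $\min\{\mu,T\}$. Hence $A_T\preceq A$ and $A_T\preceq TI$, and
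$$\sqrt a\,\|z\|\le\|A_T^{1/2}z\|\le\|A^{1/2}x\|+\sqrt T\,\|Bx\|/b.$$
The Cauchy--Schwarz inequality yields $a\|z\|^2\le(1+T\nu/b^2)\nu$. Since $a\le T$, we also have $a\|v\|^2\le T\nu^2/b^2$. Adding the two gives $a\le\nu(1+2T\nu/b^2)$. This proves the claim if $\nu\le a$, and the claim is immediate if $\nu>a$.
\end{proof}

\begin{corollary}
\label{cor:gen}
For either kind of data,
$$\Phi(\lambda)\ge\frac{\lambda^2}{2\big((1-\sqrt\lambda)^{-2}+\sqrt\lambda\big)}\ge\frac{\lambda^2}5.$$
\end{corollary}

\begin{proof}
Let $\lambda_+(\sK)\ge\lambda$, and take $b^2=\lambda^{5/2}$ and $T=\lambda(1-\sqrt\lambda)$. For a unit vector $z\in N_b$ and $t\ge0$, Lemma \ref{lem:inertia}(c) and $\|A\|\le1$ give
$$T=\lambda-b^2/\lambda\le z^TAz\le t+\|P((t,\infty))z\|^2.$$
Thus $\sin^2\psi_b(t)\ge T-t$ and $a\ge T^2/2$. The reciprocal of the bound in Theorem \ref{thm:gen} is then at most $2/T^2+2\lambda^{-3/2}$, which is the first inequality. The second follows from $\sqrt\lambda\le1/4$.
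\end{proof}

\section{Extremal examples}
\label{sec:examples}

We now construct twins that match Corollaries \ref{cor:lr} and \ref{cor:gen}. All of them have $BB^T=I$, so the loss is not caused by an ill-conditioned $B$.

Fix $D=\diag(\mu_0,\dots,\mu_d)$ with $0=\mu_0<\mu_1<\dots<\mu_d\le1$. For $p\in\R^{d+1}$ and an index set $J$, write $p(J)=\sum_{i\in J}p_i$. When $p$ is a probability vector, let $\sqrt p$ be its entrywise square root. We use two saddle-point matrices with leading block $D$:
\begin{itemize}
\item The \emph{row block} of $p$ has $B=\sqrt p^{\,T}$. If $p_0>0$, it is nonsingular and $D$ is lowest-rank.
\item The \emph{kernel block} of $p$ has a constraint matrix with orthonormal rows and kernel spanned by $\sqrt p$. It has $\alpha=\sum_ip_i\mu_i$, and is nonsingular if this sum is positive.
\end{itemize}
Identify index sets with sets of eigenvalues. For a direct sum of row blocks, $BP(J)B^T$ is diagonal and its entries are the numbers $p(J)$ of the summands. The same is true of $Z^TP(J)Z$ for a direct sum of kernel blocks. By Lemma \ref{lem:twins}, two lists of vectors therefore give twins whenever, for each relevant $J$, they have the same values $p(J)$ up to order.

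\begin{lemma}
\label{lem:row}
Let $\sK$ be the row block of $p$, where $0<p_0<1$ and $\mu_1>\lambda$. Then $\lambda_+(\sK)\ge\lambda$ if and only if
\begin{equation}
\label{eq:good}
\frac{p_0}\lambda\ge\lambda+\sum_{i\ge1}\frac{p_i}{\mu_i-\lambda}.
\end{equation}
Moreover, $\lambda_+(\sK)\le p_0/S$, where $S=\sum_{i\ge1}p_i/\mu_i$.
\end{lemma}

\begin{proof}
The block $D-\lambda I$ of $\sK-\lambda I$ is nonsingular and has one negative eigenvalue. Its Schur complement is the left side of \eqref{eq:good} minus the right side, so the first claim follows from Lemma \ref{lem:inertia}(b). For the second, take $z_0=-S/\sqrt{p_0}$ and $z_i=\sqrt{p_i}/\mu_i$ for $i\ge1$. Then $Bz=0$, $z^TDz=S$ and $\|z\|^2\ge S^2/p_0$. Hence $\lambda_+(\sK)\le\alpha(\sK)\le p_0/S$.
\end{proof}

\subsection{Examples when $m$ is fixed}

\begin{theorem}
\label{thm:exponent}
For either kind of data and every $m$ with $r\ge2$,
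$$\tfrac15\lambda^{2-1/r}\le\Phi_m^{\lr}(\lambda)\le64\,\lambda^{2-1/r}.$$
The upper bound is achieved by twins with $n=3m$. For threshold data, their leading block can be taken to have simple positive eigenvalues.
\end{theorem}

\begin{proof}
The lower bound is in Corollary \ref{cor:lr}. For the upper bound, put
$$q=(8\lambda)^{-1/r},\qquad a_j=4\lambda q^j\quad(j=0,\dots,r).$$
Then $1<q\le\lambda^{-1/r}$, $q\lambda\le1/8$, $a_0=4\lambda\le1/4$ and $a_r=1/2$.

Consider a row block with $D=\diag(0,\epsilon,\eta)$ that satisfies
\begin{equation}
\label{eq:cond}
3q\lambda\le\epsilon\le4q\lambda,\qquad \tfrac34\le\eta\le1,\qquad p_0\ge4\lambda,\qquad p_1\le qp_0.
\end{equation}
The right side of \eqref{eq:good} is at most $\frac1{16}+\frac{p_0}{2\lambda}+\frac{16}{11}$. This is less than $p_0/\lambda$, because $p_0/(2\lambda)\ge2$. So every such block has $\lambda_+\ge\lambda$.

\emph{Complete data.} Here $m=r+1$. Take $D=\diag(0,3q\lambda,1)$ and read the indices of $a_j$ modulo $m$. Let $\sK$ and $\sK'$ be the direct sums, over $j=0,\dots,r$, of the row blocks of
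$$(a_j,\ a_{j+1},\ 1-a_j-a_{j+1})\qquad\text{and}\qquad(a_{j+1},\ a_j,\ 1-a_j-a_{j+1}),$$
respectively. Each coordinate takes the same values in both lists, up to order. Every nonempty proper subset of $\{0,1,2\}$ is a singleton or the complement of one, so $\sK$ and $\sK'$ are twins.

Every block of $\sK$ satisfies \eqref{eq:cond}, including the block with $j=r$. The block of $\sK'$ with $j=r$ has $p_0=4\lambda$ and $p_1=1/2$. Lemma \ref{lem:row} therefore gives $\lambda_+(\sK')\le24q\lambda^2$.

\emph{Threshold data.} Here $m=r$. Choose $\epsilon_1<\dots<\epsilon_m$ in $[3q\lambda,4q\lambda]$ and $\eta_1<\dots<\eta_m$ in $[3/4,1]$. With $j$ running from $1$ to $m$, define
$$A=0_m\oplus\diag(\epsilon_j)\oplus\diag(\eta_j),$$
$$D_0=\diag(\sqrt{a_{j-1}}),\qquad D_1=\diag(\sqrt{a_j-a_{j-1}}),\qquad D_2=\diag(\sqrt{1-a_j}).$$
Let $\mathbf 1$ be the vector of ones, let $R$ be the cyclic shift with $Re_j=e_{j+1}$ and $Re_m=e_1$, and set
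$$B=\begin{bmatrix}D_0&D_1&D_2\end{bmatrix},\qquad B'=\begin{bmatrix}D_0&e_1\mathbf 1^TD_1&RD_2\end{bmatrix}.$$
In both matrices each row has norm one and each column has a single nonzero entry. Hence the rows are orthonormal, and $BP([0,t])B^T$ and $B'P([0,t])B'^T$ are diagonal.

At $t=0$ both diagonals are $(a_0,\dots,a_{m-1})$. As $t$ passes $\epsilon_j$, one entry of each diagonal changes from $a_{j-1}$ to $a_j$. As $t$ passes $\eta_j$, one entry of each changes from $a_j$ to $1$. So $\sK$ and $\sK'$ are twins. Both are nonsingular because $D_0$ is.

The matrix $\sK$ is a direct sum of row blocks that satisfy \eqref{eq:cond}. The matrix $\sK'$ is also a direct sum of row blocks. The block of its first row has $p_0=4\lambda$, and puts total weight $a_m-a_0\ge1/4$ on positive eigenvalues that are at most $4q\lambda$. Lemma \ref{lem:row} gives $\lambda_+(\sK')\le64q\lambda^2$.
\end{proof}

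One additional unit of rank removes the gain in the exponent.

\begin{theorem}
\label{thm:square}
For either kind of data and every $m$ with $r\ge2$,
$$\tfrac15\lambda^2\le\Phi_m(\lambda)\le8\lambda^2.$$
The upper bound is achieved by twins with $\rank(A)=n-m+1$ and $n\le m+3$.
\end{theorem}

\begin{proof}
The lower bound is Corollary \ref{cor:gen}. Padding does not change the matrices $Z^TP(J)Z$, so it suffices to give examples with $r=2$. For threshold data we use \eqref{eq:small}.

For complete data, keep $\epsilon$, $c$ and $s$ as in \eqref{eq:small}, and let
$$A=\diag(0,\epsilon,\ \epsilon,1,\ 1,0),\qquad Z=I_3\otimes\begin{bmatrix}s\\c\end{bmatrix},\qquad Z'=I_3\otimes\begin{bmatrix}c\\s\end{bmatrix}.$$
Then $n=6$, $m=3$ and $\rank(A)=4$. For each $\mu\in\{0,\epsilon,1\}$, both $Z^TP(\{\mu\})Z$ and $Z'^TP(\{\mu\})Z'$ have eigenvalues $c^2,s^2,0$. Choosing $B$ and $B'$ with orthonormal rows, we obtain twins. Finally, $\alpha(\sK)=\epsilon(1-\epsilon)\ge\ell$ and $\alpha(\sK')=\epsilon^2=4\lambda^2$, so Lemmas \ref{lem:ksz} and \ref{lem:inertia} apply.
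\end{proof}

\subsection{Examples when $m$ is unrestricted}

To obtain sharp constants, we need a list of blocks with $\lambda_+\ge\lambda$ and a twin list that contains one prescribed block with much smaller $\lambda_+$. The next lemma shows that it is enough to check the prescribed block against each set $J$ separately. Its proof uses the classical device of isolating one term in a sum of ridge functions by finite differences; see \cite{p15}.

\begin{lemma}
\label{lem:switch}
Let $\Omega$ be a nonempty, convex, relatively open subset of the hyperplane $\sum_ip_i=1$ in $\R^{d+1}$. Let $\sJ$ be a nonempty family of nonempty proper subsets of $\{0,\dots,d\}$, no two of them complementary, and put $I_J=\{p(J):p\in\Omega\}$. Suppose that $p^*$ is a rational point of the hyperplane with $p^*(J)\in I_J$ for every $J\in\sJ$.

Then there are two finite lists with the following properties. The first lies in $\Omega$. The second lies in $\Omega\cup\{p^*\}$ and contains $p^*$. For each $J\in\sJ$, the two lists have the same values $p(J)$ up to order.
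\end{lemma}

\begin{proof}
Consider the vector space over $\Q$ with a basis of symbols $[J,x]$, where $J\in\sJ$ and $x\in\Q$. For rational $p$, let $v(p)=\sum_{J\in\sJ}[J,p(J)]$. It suffices to show that $v(p^*)$ is a finite rational combination of vectors $v(p)$ with rational $p\in\Omega$. Indeed, we can then clear denominators and move the terms with negative coefficients to the side of $v(p^*)$. The two sides of the resulting identity are the two lists.

Suppose that no such combination exists. Then some linear functional vanishes on all these $v(p)$ but not on $v(p^*)$. In other words, there are functions $f_J:\Q\to\Q$ such that
$$f(p)=\sum_{J\in\sJ}f_J(p(J))$$
vanishes at all rational points of $\Omega$, while $f(p^*)\ne0$. We claim that each $f_J$ agrees with a polynomial on the rational points of the open interval $I_J$.

Fix $J$ and let $L=|\sJ|-1$. On the subspace $\sum_ih_i=0$, the linear forms $h\mapsto h(J')$ with $J'\in\sJ$ are nonzero. No two are proportional, since that would force the two sets to be equal or complementary. For each $J'\ne J$ we may therefore choose a rational vector $h_{J'}$ in this subspace with $h_{J'}(J')=0$ and $h_{J'}(J)=1$.

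For rational $\delta>0$, apply to $f$ the $L$ commuting forward differences with steps $\delta h_{J'}$. They annihilate every term except the one indexed by $J$. The result at $p$ is $(\Delta_\delta^Lf_J)(p(J))$, where $\Delta_\delta$ is the scalar forward difference with step $\delta$.

Take rational $p',p''\in\Omega$ with $p'(J)<p''(J)$, and let $I'=[p'(J),p''(J)]$. The segment from $p'$ to $p''$ is a compact subset of $\Omega$. For all sufficiently small $\delta$, the differences based at its rational points therefore involve only rational points of $\Omega$. It follows that $\Delta_\delta^Lf_J=0$ on $I'\cap\Q$.

For every large integer $N$, then, $f_J$ agrees on $I'\cap\frac1{N!}\mathbb Z$ with a polynomial of degree less than $L$ (the zero polynomial if $L=0$). These grids are nested, eventually have more than $L$ points, and exhaust $I'\cap\Q$. Hence one polynomial serves for all of $I'\cap\Q$. An increasing sequence of such intervals $I'$ exhausts $I_J$, which proves the claim.

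Call the polynomials $\pi_J$. The polynomial $\sum_J\pi_J(p(J))$ vanishes on a dense subset of $\Omega$, and therefore on the whole hyperplane. Since $p^*(J)\in I_J\cap\Q$ for every $J$, its value at $p^*$ is $f(p^*)$. This is a contradiction.
\end{proof}

\begin{theorem}
\label{thm:constants}
As $\lambda\to0$,
$$\Phi^{\lr}(\lambda)=\begin{cases}\lambda^2\,(1+O(\sqrt\lambda))&\text{for threshold data},\\ 2\lambda^2\,(1+O(\sqrt\lambda))&\text{for complete data},\end{cases}$$
and $\Phi(\lambda)=\frac12\lambda^2\,(1+O(\sqrt\lambda))$ for either kind of data.
\end{theorem}

\begin{proof}
The lower bounds are Corollaries \ref{cor:lr} and \ref{cor:gen}. For each upper bound we fix $\lambda$ and choose a set $\Omega$ of positive probability vectors whose blocks have $\lambda_+\ge\lambda$. If a positive $p^*$ satisfies the hypothesis of Lemma \ref{lem:switch}, the two lists give twins. The optimal guarantee is then at most the value of $\lambda_+$ for the block of $p^*$.

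\emph{Lowest rank, complete data.} We use row blocks with $\lambda<\mu_1<\dots<\mu_d=1$. Let $\Omega$ consist of the positive probability vectors that satisfy \eqref{eq:good} strictly, and let $\sJ$ consist of the nonempty subsets of $\{1,\dots,d\}$. Put
$$G(t)=(1-\lambda^2)(1-\lambda/t).$$
For $0\le x<G(\mu_i)$, the vector $(1-x)e_0+xe_i$ satisfies \eqref{eq:good} strictly, and so lies in the closure of $\Omega$. If $i=\max J$, it follows that $I_J\supseteq(0,G(\mu_i))$. Thus Lemma \ref{lem:switch} applies to every positive rational probability vector $p^*$ with
$$p_1^*+\dots+p_i^*<G(\mu_i),\qquad i=1,\dots,d.$$
Let these partial sums tend to the strictly increasing values $G(\mu_i)$, and then let the mesh of the partition $\lambda<\mu_1<\dots<\mu_d$ tend to zero. In the limit,
$$p_0^*\to1-G(1)=\lambda+\lambda^2-\lambda^3,\qquad\sum_{i\ge1}\frac{p_i^*}{\mu_i}\to\int_\lambda^1\frac{G'(t)}t\,dt=\frac{(1-\lambda^2)^2}{2\lambda}.$$
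Lemma \ref{lem:row} gives $\Phi^{\lr}(\lambda)\le2\lambda^2(1+O(\lambda))$.

\emph{Lowest rank, threshold data.} Use the same $\Omega$ with $d=2$. Now only $\sJ=\{\{2\},\{1,2\}\}$ is needed, and both intervals $I_J$ contain $(0,G(1))$. It is therefore enough that $p_1^*+p_2^*<G(1)$. Letting $p_1^*\to G(1)$, $p_2^*\to0$ and $\mu_1\to\lambda$, we obtain
$$\Phi^{\lr}(\lambda)\le\lambda\,\frac{1-G(1)}{G(1)}=\lambda^2(1+O(\lambda)).$$

\emph{General rank.} Twins for the complete data are also twins for the threshold data, so we treat only the former. We use kernel blocks with $0=\mu_0<\dots<\mu_{d-1}<\ell$ and $\mu_d=1$. Let $\Omega$ consist of the positive probability vectors with $\sum_ip_i\mu_i>\ell$. Their blocks have $\lambda_+\ge\lambda$ by Lemma \ref{lem:ksz}. Let $\sJ$ consist of the proper subsets of $\{0,\dots,d\}$ that contain $d$, and put
$$H(t)=\frac{\ell-t}{1-t}.$$
For $i<d$ and $H(\mu_i)<x\le1$, the vector $(1-x)e_i+xe_d$ lies in the closure of $\Omega$. If $i$ is the largest index missing from $J$, it follows that $I_J\supseteq(H(\mu_i),1)$. Thus Lemma \ref{lem:switch} applies to every positive rational probability vector $p^*$ with
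$$p_{i+1}^*+\dots+p_d^*>H(\mu_i),\qquad i=0,\dots,d-1.$$
Let these tail sums tend to the strictly decreasing values $H(\mu_i)$. Summation by parts in $\alpha=\sum_ip_i^*\mu_i$ gives
$$\Phi(\lambda)\le\sum_{i=0}^{d-1}(\mu_{i+1}-\mu_i)H(\mu_i).$$
The last term equals $\ell-\mu_{d-1}$. Letting the mesh of the partition $\mu_0<\dots<\mu_{d-1}<\ell$ tend to zero, we conclude that
\[
\Phi(\lambda)\le\int_0^\ell H(t)\,dt=\ell+(1-\ell)\log(1-\ell)=\tfrac12\lambda^2(1+O(\lambda)).\qedhere
\]
\end{proof}

\paragraph{Remark.}
Our twins for the complete data have leading blocks with repeated eigenvalues. When $BB^T=I$, some repetition is unavoidable. If all eigenvalues of $A$ are simple, the complete data give every principal minor of $B^TB$ in an eigenbasis of $A$. These $2^n$ minors determine $\det(A-tI+t^{-1}B^TB)$, and hence the spectrum of $\sK$. For threshold data, example \eqref{eq:small} and Theorem \ref{thm:exponent} show that the optimal exponents already occur when the positive eigenvalues of $A$ are simple.

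\section{Conclusions}
\label{sec:conclusions}

We have found the best worst-case lower bound on $\lambda_+(\sK)$ that the spectra of the blocks and the angles between their spectral subspaces can provide. The answer is exact up to absolute constants for each $m$, and asymptotically exact when $m$ is unrestricted.

This also limits what can be gained by selecting eigenvectors as proposed in \cite{bg23}. The best value obtainable by discarding whole eigenspaces of $A$ and applying Lemma \ref{lem:bg} is an angle bound. Its guarantee over all $m$ therefore cannot exceed $(\frac12+o(1))\lambda^2$, which Theorem \ref{thm:gen} already attains. Doing better requires other information, such as $\alpha(\sK)$ or angles with subspaces that are not spectral.

Two questions remain open. We have not determined the lowest-rank exponent when $n<3m$ is prescribed along with $m$. Also, Lemma \ref{lem:switch} gives no estimate of the number of constraints needed to approach the constants of Theorem \ref{thm:constants}.

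\end{document}
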